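\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{An Abel--Ruffini Theorem for Maximum-Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For lattice-valued observables on a finite alphabet, the distribution of maximal entropy relative to positive reference weights is an algebraic function of the constraints. We study its Galois group, for any number of constraints. Fix the weights of all letters but one arbitrarily. If the lattice distances from that letter to the facets of the moment polytope sum to at least five, then for all but finitely many values of its weight there is no formula in radicals. If the letter is interior to the polytope, or is a smooth vertex, the group is the full symmetric group, again with finitely many exceptions. For generic weights we determine the group for all lattice-valued observables, and hence exactly which problems are solvable by radicals. For one constraint we decide solvability whenever the partition function has simple roots.
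\end{abstract}

\maketitle

\section{Introduction}

Let $r_1,\ldots,r_k$ be observables on a finite set $\Sigma$. Computing their expectations from a distribution takes only a finite sum. Estimation runs the other way: we are given the numbers
\begin{equation}\label{eq:constraints}
\ee_P\, r_i=\rho_i,\qquad 1\leq i\leq k,
\end{equation}
and must choose $P$. The prescription of Jaynes \cite{Jaynes} is to take the solution of \eqref{eq:constraints} of largest entropy. More generally, one takes the solution closest in relative entropy to a reference distribution $Q$.

Netser Zernik, Schlank and Tessler \cite{NST} took up the problem of writing this distribution explicitly. They expressed its exponential parameters as power series around $\rho=\ee_Q r$, with coefficients given by sums over trees. This leaves open whether the series can be summed to a finite formula. When the observables take values in a lattice, $P$ is an algebraic function of $\rho$, and the question belongs to Galois theory.

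The degree of this algebraic function is the \emph{maximum likelihood degree} of a toric model, and has been studied in detail \cite{HS,ABB}. Rational solutions have been classified for two constraints \cite{BRS} and for two-way tables with structural zeros \cite{CS}. Much less is known about the Galois group. Geiger, Meek and Sturmfels \cite{GMS} found by computer a table for the four-cycle model whose estimate has group $S_5$. Esterov and Gusev \cite{EG} and Esterov \cite{Esterov} proved Abel--Ruffini theorems for sparse polynomial systems whose coefficients are all independent and generic. Their hypothesis fails here, since all $k$ maximum-entropy equations are built from the same weights.

In this paper we show that freedom in a \emph{single} weight already forces a large Galois group. The other weights may be as special as we please. Theorem \ref{thm:one} produces a symmetric group $S_d$ as a subquotient of the Galois group, for all but at most $d^4$ values of the free weight. It also bounds $d$ from below by a number read off the moment polytope. Theorem \ref{thm:generic} computes the group completely for generic weights. Theorem \ref{thm:single} treats one constraint, with genericity replaced by the explicit condition that the partition function have simple roots.

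The main tool is a polar curve. We show that, once the direction of $\rho$ from the chosen letter is fixed, the complex solutions of the problem are the intersection points of a plane curve with a line. The slope of the line records the size of $\rho$, and its intercept records the weight of the letter. The classical monodromy theory of line sections then applies.

The next subsection fixes the definitions. The results are stated in Section \ref{sec:results}. The polar curve is studied in Subsection \ref{sec:polar}, and the theorems are proved in Subsection \ref{sec:proofs}.

\subsection{Lattice constraint problems}
As in \cite{NST}, a \emph{KL constraint problem} consists of a finite alphabet $\Sigma$, weights $q_a>0$ for $a\in\Sigma$, and observables $r=(r_1,\ldots,r_k)$, $k\geq1$, whose values affinely span $\rr^k$. The \emph{moment polytope} is the convex hull of $r(\Sigma)$. For $\rho$ in its interior, the \emph{solution} $P=\{p_a(\rho)\}$ is the probability distribution minimizing $\sum_a p_a\log(p_a/q_a)$ subject to \eqref{eq:constraints}. Scaling all weights by one constant does not change $P$, so we do not normalize them.

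\begin{defn}
A KL constraint problem is a \emph{lattice problem} if the differences $r(a)-r(b)$ generate a group of rank $k$.
\end{defn}

\begin{rem}\label{rem:reduce}
Observables with rational values give a lattice problem. Letters with the same value of $r$ can be merged by adding their weights, because $P$ divides their total mass in proportion to the weights. After this and an affine change of coordinates, a lattice problem has $\Sigma\subset\zz^k$ and $r(a)=a$, and the differences of letters generate $\zz^k$. We always assume this form.
\end{rem}

The \emph{partition function} is the Laurent polynomial $Z(x)=\sum_{a}q_ax^a$. Write $\theta_i=x_i\,\partial/\partial x_i$ and $\theta=(\theta_1,\ldots,\theta_k)$. Lagrange multipliers give
\begin{equation}\label{eq:birch}
p_a=\frac{q_ax^a}{Z(x)},\qquad \frac{\theta Z(x)}{Z(x)}=\rho .
\end{equation}
Here $x_i=e^{-\lambda_i}$, and up to an affine normalization of the observables the $\lambda_i$ are the exponential parameters expanded in \cite{NST}. The following standard lemma is proved in Appendix \ref{app}.

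\begin{lem}\label{lem:algebraic}
For a lattice problem, the $p_a$ generate the field $L=\cc(x_1,\ldots,x_k)$, which is a finite extension of $\cc(\rho)$. For any other KL constraint problem, some $p_a$ is transcendental over $\cc(\rho)$.
\end{lem}

\begin{defn}
The \emph{degree} of a lattice problem is $D=[L:\cc(\rho)]$. Its \emph{Galois group} $G$ is that of the normal closure of $L/\cc(\rho)$. It permutes the $D$ \emph{branches}, that is, the complex solutions of \eqref{eq:birch} for general $\rho$. The problem is \emph{solvable by radicals} if the functions $p_a$ are obtained from $\rho$ and complex constants by arithmetic operations and extraction of roots. This holds exactly when $G$ is solvable.
\end{defn}

For $B\subset\Sigma$ let $\Vol(B)$ be the volume of the convex hull of $B$, normalized so that a unimodular simplex of the affine lattice generated by $B$ has volume $1$. We use the known fact that $D\leq\Vol(\Sigma)$, with equality for weights outside a proper algebraic subset \cite{HS,ABB}.

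\section{Results}\label{sec:results}

\subsection{One free weight}

\begin{defn}
Write each facet inequality of the moment polytope as $\ell_\Phi\geq0$, where the affine function $\ell_\Phi$ maps $\zz^k$ onto $\zz$. The \emph{height} of a letter $a$ is
\[
h(a)=\sum_{\text{facets }\Phi}\ell_\Phi(a).
\]
The letter $a$ is \emph{regular} if the monoid generated by $\Sigma-a$ is isomorphic to $\zz^j\times\zz_{\geq0}^{k-j}$ for some $j$.
\end{defn}

Neither notion involves the weights. The height is at least the number of facets that miss $a$. Every letter interior to the polytope is regular, with $j=k$. The regular letters with $j=0$ are called \emph{smooth vertices}.

\begin{thm}\label{thm:one}
Let $a$ be a letter of a lattice problem, and fix arbitrary positive weights $q_b$ for $b\neq a$. There are integers $d\geq h(a)$ and $e\geq1$ such that the following hold for every $q_a>0$, with at most $d^4$ exceptions.
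\begin{enumerate}
\item The degree is $de$. The Galois group preserves a partition of the branches into $e$ blocks of size $d$, and the stabilizer of a block acts on it as $S_d$.
\item If $a$ is regular, then $e=1$, so $G=S_D$.
\item If $d\geq5$, and in particular if $h(a)\geq5$, then $p_a(\rho)$ cannot be expressed by radicals. This remains true if roots of arbitrary equations of degree less than $d$ are also allowed.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:examples}
In each of the following cases, whatever the other positive weights are, the problem is solvable by radicals for only finitely many values of $q_a$.
\begin{enumerate}
\item A lattice problem with $k\geq4$, and $a$ an interior letter.
\item Prescribed means of $k\geq5$ binary variables, and $a$ any point of $\{0,1\}^k$.
\item Prescribed means and pair correlations of $n\geq4$ spins, and $a$ any point of $\{\pm1\}^n$.
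\end{enumerate}
\end{cor}
\begin{proof}
In (1) there are at least $k+1$ facets, and all miss $a$. In (2) we have $h(a)=k$. In (3) put $s_0=1$. For each triple $0\leq i<j<l\leq n$, the four inequalities $1\pm s_is_j\pm s_js_l\pm s_is_l\geq0$ with an even number of minus signs define facets \cite{BM}. Exactly one of the four is strict at $a$, so $h(a)\geq\binom{n+1}{3}\geq10$.
\end{proof}

\begin{rem}
The bound $d\geq h(a)$ is attained for every $k$, and exceptional weights do occur. Give all points of $\{0,1\}^k$ weight $1$, except for the origin, which gets weight $q$. With $m=\prod_i(1+x_i)/Z$, Equation \eqref{eq:birch} becomes
\[
x_i=\frac{\rho_i}{m-\rho_i},\qquad (1-m)\,m^{k-1}=(q-1)\prod_{i=1}^k(m-\rho_i).
\]
Thus $d=k=h(0)$. The problem is solvable by radicals for all $q$ when $k\leq4$, and has a rational solution for all $k$ when $q=1$.
\end{rem}

\begin{rem}\label{rem:cauchy}
The group can shrink without any drop in the degree. Prescribe row sums $R_i$ and column sums $C_j$ for a $3\times3$ table with weights $1/(\alpha_i-\beta_j)$, where the six numbers are distinct and $\alpha_i>\beta_j$. The solution has the form $x_iy_j/(\alpha_i-\beta_j)$. Comparing residues shows that the constraints are equivalent to
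\[
\Big(\sum_i\frac{x_i}{\alpha_i-z}\Big)\Big(\sum_j\frac{y_j}{z-\beta_j}\Big)=\sum_j\frac{C_j}{z-\beta_j}-\sum_i\frac{R_i}{z-\alpha_i}.
\]
So the six branches are the ordered factorizations of a quartic in $z$ into two quadratics, and the problem is solvable by radicals. Every cell is a regular letter. By Theorem \ref{thm:one}, changing one weight gives $G=S_6$, for all but finitely many new values.
\end{rem}

\begin{rem}
When $G=S_D$ there is no field strictly between $\cc(\rho)$ and $L$. The target expectation $\ee_Ps$ of \cite{NST} is then, for every $s:\Sigma\to\rr$, either a rational function of $\rho$ or an algebraic function of the full degree $D$.
\end{rem}

\subsection{Generic weights}

\begin{defn}
For $B\subset\Sigma$ let $\rk B$ be the rank of the vectors $(1,b)$, $b\in B$. A nonempty set $B$ is \emph{indecomposable} if it has no partition into nonempty sets $B',B''$ with $\rk B'+\rk B''=\rk B$. There is a unique partition of $\Sigma$ into indecomposable sets whose ranks sum to $k+1$, namely the partition of the matroid into connected components. We call these sets the \emph{components} of $\Sigma$.
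\end{defn}

\begin{thm}\label{thm:generic}
Let $\Sigma_1,\ldots,\Sigma_n$ be the components of the alphabet of a lattice problem. For all positive weights outside a proper algebraic subset,
\[
G\cong S_{\Vol(\Sigma_1)}\times\cdots\times S_{\Vol(\Sigma_n)}.
\]
For such weights the problem is solvable by radicals if and only if every component has volume at most $4$.
\end{thm}

Lattice sets of volume at most $4$ are classified in \cite{EG}.

\subsection{One constraint}
For $k=1$ we translate $\Sigma$ so that its least element is $0$. Then $Z$ is a polynomial with $Z(0)\neq0$ whose exponents have no common factor.

\begin{thm}\label{thm:single}
Consider a lattice problem with $k=1$ in which $Z$ has degree $d\geq2$ and no multiple root. Then $G$ is doubly transitive of degree $d$, and the problem is solvable by radicals if and only if $d\leq4$.
\end{thm}

For example, the maximum-entropy distribution of a six-sided die has no expression by radicals in terms of its mean.

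The letters on a face of the moment polytope, with their weights, form a lattice problem of their own, to which we apply the normalization of Remark \ref{rem:reduce}. This gives a criterion in any dimension that needs no free weight.

\begin{cor}\label{cor:edge}
If the problem on some edge of the moment polytope has a partition function of degree at least $5$ with no multiple root, then the whole lattice problem is not solvable by radicals.
\end{cor}

\subsection{Further Discussion and Future Directions}
An algebraic function with unsolvable Galois group cannot be built from rational functions by exponentials and integrals either \cite{Khovanskii}. So in the unsolvable cases above, the tree series of \cite{NST} have no finite expression in these terms. All of this concerns formulas valid on an open set of constraints, and says nothing about an individual value of $\rho$.

Two questions remain open. For $k\geq2$ we bound the number of exceptional weights but do not locate them, and Remark \ref{rem:cauchy} shows that the degree alone does not detect them. Also, when $a$ is not regular and the other weights are special, we do not determine $e$ or the action of $G$ on the set of blocks.

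\section{Polar Curves and Proofs of the Theorems}

\subsection{The polar curve of a letter}\label{sec:polar}
Translate $\Sigma$ so that $a=0$. This only translates $\rho$. Write $q=q_0$ and
\[
Z=q+F,\qquad F=\sum_{b\neq0}q_bx^b,\qquad v=\theta F .
\]
At a positive point $x$, the matrix $(\theta_i\theta_jF)=\sum_bq_bx^b\,bb^{T}$ is positive definite, since the exponents span $\rr^k$. Hence $v_1,\ldots,v_k$ are algebraically independent and $L/\cc(v)$ is finite. Put
\[
t=v_1,\qquad K_0=\cc(v_2/v_1,\ldots,v_k/v_1).
\]
Let $K$ be the algebraic closure of $K_0$ in $L$, and let $e=[K:K_0]$. Then $L$ is the function field of a smooth, projective, geometrically irreducible curve $C$ over $K$. Geometrically, the general fiber of $x\mapsto[\theta F(x)]\in\pp^{k-1}$ is a polar curve of $F$. It has $e$ components, and $C$ is a model of one of them.

None of these objects depends on $q$. Since $\rho=v/(F+q)$, we have
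\begin{equation}\label{eq:slope}
\cc(\rho)=K_0(c),\qquad c=\frac{F+q}{t}.
\end{equation}
Let $\Gamma$ be the projective plane curve traced by $(t,F)$ on $C$, and let $d$ be its degree. By \eqref{eq:slope}, $c$ is the projection of $\Gamma$ from the point $(0,-q)$.

\begin{lem}\label{lem:birational}
$L=K(t,F)$. That is, $C\to\Gamma$ is birational.
\end{lem}
\begin{proof}
Put $L'=K(t,F)$, which contains $\cc(v)$. The derivations $\partial/\partial v_i$ extend uniquely to $L$ and preserve every intermediate field. Let $E=\sum_jv_j\,\partial/\partial v_j$. The matrix $(\partial\log x_j/\partial v_i)$ is the inverse of $(\theta_i\theta_jF)$, so it is symmetric. Therefore
\[
\frac{Ex_i}{x_i}=\sum_jv_j\frac{\partial\log x_i}{\partial v_j}
=\sum_j\theta_jF\,\frac{\partial\log x_j}{\partial v_i}=\frac{\partial F}{\partial v_i}\in L'.
\]
We now use a norm argument that is standard in differential algebra. Let $N=[L:L']$ and let $y_i\in L'$ be the norm of $x_i$. Then $Ey_i/y_i$ is the trace of $Ex_i/x_i$, which is $N\,Ex_i/x_i$. So $E$ kills $x_i^N/y_i$.

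The kernel of $E$ is a field containing $K_0$. It is algebraic over $K_0$, since otherwise $L$ would be algebraic over it and $E$ would vanish on $L$. Hence $x_i^N/y_i\in K$, and $x_i^N\in L'$.

It follows that $L/L'$ is Galois and that each automorphism has the form $x_i\mapsto w_ix_i$, with roots of unity $w_i$. Such an automorphism fixes $F$, so $w^b=1$ for every $b\in\Sigma$. The letters generate $\zz^k$, so $w=1$.
\end{proof}

\begin{lem}\label{lem:height}
$d\geq h(0)$.
\end{lem}
\begin{proof}
Let $\Phi$ be a facet that misses $0$. Write $\ell_\Phi(b)=h_\Phi-\langle n,b\rangle$, with $n$ primitive and $h_\Phi=\ell_\Phi(0)\geq1$. Define a valuation of $L$ with value group $\zz$ by
\[
\nu\Big(\sum_b c_bx^b\Big)=-\max\{\langle n,b\rangle : c_b\neq0\}.
\]
Then $\nu(F)=-h_\Phi$. Let $F_\Phi$ be the sum of the terms of $F$ with exponents on $\Phi$. These exponents span $\rr^k$ linearly, because the hyperplane of $\Phi$ misses $0$. So $\theta_1F_\Phi,\ldots,\theta_kF_\Phi$ are algebraically independent, by the argument used for $v$.

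Consequently, for a nonzero homogeneous polynomial $R$ of degree $m$, the leading part of $R(v)$ is $R(\theta F_\Phi)\neq0$, and $\nu(R(v))=-mh_\Phi$. Thus $\nu$ is trivial on $K_0$, and hence on $K$. It is therefore a closed point of $C$, at which $F$ has a pole of order $h_\Phi$.

Different facets give different valuations. So the function $F$ has degree at least $\sum_\Phi h_\Phi=h(0)$ on $C$. Its degree is at most $d$ by Lemma \ref{lem:birational}, since its level sets are cut out by lines.
\end{proof}

\begin{lem}\label{lem:regular}
If the letter $0$ is regular, then $e=1$.
\end{lem}
\begin{proof}
The field $K_0$ does not depend on the basis of $\zz^k$. Choose a basis in which $\Sigma$ generates the monoid $\zz^j\times\zz_{\geq0}^{k-j}$, and write $x=(x',y)$ accordingly. Then $F$ is a regular function on $(\cc^*)^j\times\cc^{k-j}$, of the form
\[
F=F_0(x')+\sum_iy_iF_i(x')+O(|y|^2).
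\]
By the choice of basis, each $F_i$ with $i\geq1$ is nonzero, and the exponents of $F_0$ generate $\zz^j$ as a monoid. All coefficients are positive. So $F_0$ attains a minimum at a positive point $\xi$, with positive definite Hessian, and $F_i(\xi)>0$.

At $(\xi,0)$ we have $v=0$. The Jacobian of $v$ there is block triangular, with diagonal blocks given by this Hessian and by $\operatorname{diag}(F_i(\xi))$. Thus $v_1,\ldots,v_k$ are local coordinates at $(\xi,0)$. The order of vanishing at this point is a valuation of $L$, trivial on $K_0$, with residue field $K_0$. It is then trivial on $K$, so $K$ embeds in $K_0$ over $K_0$.
\end{proof}

\begin{lem}\label{lem:connected}
If $\Sigma$ is indecomposable, then $e=1$ for all positive $(q_b)_{b\neq0}$ outside a proper algebraic subset.
\end{lem}
\begin{proof}
Let $N=|\Sigma|-1$, and let $\mathbf q=(q_b)_{b\neq0}$ range over $(\cc^*)^N$. Consider the dominant morphism
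\[
(\mathbf q,x)\longmapsto(\mathbf q,[\theta F(x)]),
\]
defined where $\theta F\neq0$. It has relative dimension one. It suffices to show that its geometric generic fiber is irreducible, since the same then holds over a dense open subset of the target \cite[9.7.7]{EGA}.

If this fiber were reducible, the fiber square of the morphism would have at least two components of dimension $N+k+1$. One would come from pairs on the same component of a fiber, and another from pairs on different components.

Write a point of the fiber square as $(\mathbf q,x,xw)$, where $\theta F(x)=s\,\theta F(xw)$ with $s\in\cc^*$. Replace the coordinates $q_b$ by $z_b=q_bx^b$. The equations become
\begin{equation}\label{eq:square}
\sum_{b\neq0}z_b\,(1-sw^b)\,b=0,
\end{equation}
and $x$ is free. Stratify by the set $B=\{b\neq0: sw^b=1\}$. The pairs $(s,w)$ with a given $B$ have dimension at most $k+1-\rk B$. For each of them, \eqref{eq:square} is a linear system in $z$ of rank $\rk(\Sigma\setminus B)-1$, because $0\in\Sigma\setminus B$. So the stratum has dimension at most
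\[
(N+k+1)+\big(k+1-\rk B-\rk(\Sigma\setminus B)\big).
\]
If $B\neq\emptyset$, the second bracket is negative by indecomposability. The stratum $B=\emptyset$ is open in a vector bundle over an irreducible base. Hence there is only one component of dimension $N+k+1$.
\end{proof}

The last ingredient concerns plane curves alone. Finiteness of the exceptional set is a case of a theorem of Pirola and Schlesinger \cite{PS}. We give a proof in order to obtain a bound.

\begin{lem}\label{lem:plane}
Let $\Gamma\subset\pp^2(\cc)$ be an irreducible curve of degree $d$, and let $\ell\neq\Gamma$ be a line. For all $o\in\ell$, with at most $d^4$ exceptions, projection from $o$ has degree $d$ on $\Gamma$ and monodromy group $S_d$.
\end{lem}
\begin{proof}
The case $d=1$ is trivial, so assume $d\geq2$. Let $C$ be the normalization of $\Gamma$, of genus $g$. In the dual plane, let $\Delta$ be the reduced curve of lines whose pullback to $C$ has a multiple point. It consists of the dual curve $\Gamma^*$ and of the lines dual to the points where $C\to\pp^2$ fails to be an immersion. Riemann--Hurwitz for a general projection gives
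\[
\delta:=\deg\Delta\leq2g-2+2d\leq d(d-1).
\]
Over the complement of $\Delta$, the line sections form a covering of degree $d$. By Harris's uniform position lemma \cite[Ch.~III, \S1]{ACGH}, its monodromy group is $S_d$. A small loop around $\Gamma^*$ acts as a transposition, because a general tangent line is simply tangent at one point and transverse elsewhere.

Points $o\in\ell$ correspond to lines $o^*$ through the point $\ell^*$. Discard the points of $\ell\cap\Gamma$. Discard also those $o$ for which $o^*$ contains a singular point of $\Delta$ other than $\ell^*$. At most $d+\delta(\delta-1)/2\leq d^4$ points are discarded.

By biduality, the tangent line to any branch of $\Delta$ is dual to a point of $\Gamma$. So a remaining line $o^*$ is tangent to no branch of $\Delta$, even at $\ell^*$. The punctured lines $o^*\setminus(\Delta\cup\{\ell^*\})$ therefore form a locally trivial bundle, whose total space is a dense Zariski open subset of the dual plane. The monodromy group over the total space is still $S_d$. The monodromy group over a fiber, which is that of the projection from $o$, is a normal subgroup of it.

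Since $\Gamma^*$ is irreducible and is not a line, its multiplicity at $\ell^*$ is less than its degree. So $o^*$ meets $\Gamma^*$ at another point. This is a transverse intersection at a smooth point of $\Delta$. The normal subgroup thus contains a transposition, and equals $S_d$.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:proofs}

\subsubsection{One free weight}
\begin{proof}[Proof of Theorem \ref{thm:one}]
Take $d$ and $e$ as in Subsection \ref{sec:polar}. Lemma \ref{lem:height} gives $d\geq h(a)$.

An algebraic closure $\overline K$ of $K$ is isomorphic to $\cc$ as an abstract field, and the conclusion of Lemma \ref{lem:plane} is a statement about field extensions. So the lemma applies to $\Gamma$ over $\overline K$ and the line $t=0$. Together with Lemma \ref{lem:birational}, it shows that for all but at most $d^4$ values of $q$, the extension $\overline K(C)/\overline K(c)$ has degree $d$ and Galois group $S_d$. As $C$ is geometrically irreducible, $L/K(c)$ has the same degree. Its Galois group contains the previous one, so it is also $S_d$.

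By \eqref{eq:slope}, $[K(c):\cc(\rho)]=[K:K_0]=e$, so $D=de$. Identify the branches with the embeddings of $L$ into its normal closure over $\cc(\rho)$, and group them by their restriction to $K(c)$. This gives the blocks in (1). Part (2) is Lemma \ref{lem:regular}.

For (3), note that $p_a=q/(F+q)$, so $K(c,p_a)=K(t,F)=L$. Suppose that $p_a$ lies in a tower over $\cc(\rho)$ in which each step adjoins a radical or a root of an equation of degree less than $d$. Then $L$ lies in such a tower over $K(c)$. The Galois group of the normal closure of this tower has $S_d$ as a quotient, so $A_d$ is one of its composition factors. But each of its composition factors is cyclic or is a subquotient of $S_{d-1}$. For $d\geq5$ the group $A_d$ is neither.
\end{proof}

\subsubsection{Generic weights}
\begin{proof}[Proof of Theorem \ref{thm:generic}]
First let $\Sigma$ be indecomposable, and put $V=\Vol(\Sigma)$. By Lemma \ref{lem:connected} and Theorem \ref{thm:one}(1), and since $D=V$ generically, the positive weights with $G=S_V$ are Zariski dense.

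For any nonzero complex weights, let $Y$ be the variety of ordered $V$-tuples of distinct points of $(\cc^*)^k\setminus\{Z=0\}$ at which $\theta Z/Z$ is a local isomorphism and takes a common value. Each component of $Y$ dominates the space of $\rho$. Since $D\leq V$, for positive weights $Y$ is nonempty and irreducible exactly when $D=V$ and $G=S_V$. The weights for which $Y$ is nonempty and irreducible form a constructible set \cite[9.7.7]{EGA}. Being dense, this set contains a dense open set, as required.

In general, $\rr^{k+1}$ is the direct sum of the spans of the sets $\{1\}\times\Sigma_i$. So we can write uniquely
\[
(1,\rho)=\sum_im_i\,(1,\rho^{(i)}),
\]
with $\rho^{(i)}$ in the affine span of $\Sigma_i$. The $\rho^{(i)}$ and the $m_i$, subject to $\sum m_i=1$, are birational coordinates on the space of constraints. The constraints say that $\Sigma_i$ has mass $m_i$ and conditional mean $\rho^{(i)}$. By the chain rule for relative entropy, $P=\sum_im_iP_i(\rho^{(i)})$, where $P_i$ solves the problem on $\Sigma_i$.

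Thus $L$ is the compositum of extensions in independent sets of variables, and $G$ is the product of their Galois groups. Components with one letter contribute the trivial group, and the first case applies to the others.
\end{proof}

\subsubsection{One constraint}
The second half of the next proof compares the Riemann--Hurwitz formula with bounds on fixed points, a method used systematically in \cite{GT}.

\begin{proof}[Proof of Theorem \ref{thm:single}]
The rational function $\rho=xZ'/Z$ has degree $d$, and its poles are simple. The orbits of $G$ on ordered pairs of distinct branches correspond to the components of the curve $\rho(x)=\rho(y)$ in $\pp^1\times\pp^1$ other than the diagonal. Take such a component, of bidegree $(n,n)$. Let $W$ be its normalization, of genus $g\leq(n-1)^2$.

Consider the differential $\omega=dx/x-dy/y$ on $W$. It is nonzero. Otherwise $y=wx$ for a constant $w$, which gives $Z(wx)=Z(x)$ and hence $w=1$. It has at most $4n$ poles, all simple. Moreover
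\[
\rho\,\omega=d\log\big(Z(x)/Z(y)\big).
\]
The function $\rho$ has $nd$ simple poles on $W$. At each of them $Z(x)$ and $Z(y)$ both have simple zeros, so the right side is regular and $\omega$ vanishes. Counting zeros and poles gives
\begin{equation}\label{eq:genus}
n(d-4)\leq2g-2\leq2n(n-2).
\end{equation}
Hence $n\geq d/2$. The numbers $n$ of all these components sum to $d-1$. So there is only one component, with $n=d-1$, and $G$ is doubly transitive.

If $d\leq4$ then $G$ is solvable. Suppose that $d\geq5$ and that $G$ is solvable. A solvable doubly transitive group acts by affine maps on a vector space over a prime field. So $d$ is a prime power, and nonempty fixed sets are affine subspaces. If $d=2^\mu$, then by Huppert's theorem \cite{Huppert} $G$ consists of maps $z\mapsto\alpha z^{2^i}+\beta$ of $\mathbb F_d$. For $\mu\geq3$, such a map either is the identity or fixes at most $d/4$ points. So in all cases the largest number $f$ of fixed points of a nonidentity element satisfies $f\leq d/3$. As $f$ is an integer and $d\neq6$, it follows that $f<(d-2)/2$.

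By \eqref{eq:genus} and Riemann--Hurwitz, the total ramification of $x:W\to\pp^1$ is
\begin{equation}\label{eq:ram}
2g-2+2(d-1)\geq(d-1)(d-2).
\end{equation}
Let $\gamma\in G$ be the local monodromy at a branch value of $\rho$, with cycle lengths $m_1,m_2,\ldots$. Over this value, the ramification of $x:W\to\pp^1$ is
\[
\sum_{i,j}\big(m_j-\gcd(m_i,m_j)\big)\leq\sum_j(m_j-1)N_j,\qquad N_j=\#\{i: m_j\nmid m_i\}.
\]
We claim that $N_j<(d-2)/2$ whenever $m_j>1$. If the order of $\gamma$ is a power of a prime $\pi$, then the cycles counted by $N_j$ are fixed pointwise by $\gamma^{m_j/\pi}\neq1$, so $N_j\leq f$. Otherwise the order is at least $6$. The number of cycles is the average number of fixed points of the powers of $\gamma$, so it is at most $f+(d-f)/6<d/2$. Since $N_j$ omits the $j$th cycle, the claim follows in this case too.

The numbers $m_j-1$, over all branch values, sum to $2d-2$. So the total ramification is less than $(d-1)(d-2)$, contradicting \eqref{eq:ram}.
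\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:edge}]
By induction on the dimension and Theorem \ref{thm:single}, it suffices to show that solvability passes from a problem to the problem on a facet $\Phi$. Translate so that $0$ is a letter on $\Phi$. Let $\nu$ be the valuation of $L$ that assigns to a Laurent polynomial the least value of $\ell_\Phi$ on its exponents. Its residue field is generated by the monomials $x^b$ with $\ell_\Phi(b)=0$, and so contains the field $L_\Phi$ of the facet problem.

The residue of $\rho$ is the mean $\rho_\Phi$ of the facet problem, which is a generic point of the hyperplane $\ell_\Phi=0$. So the valuation ring of $\nu$ in $\cc(\rho)$ is the local ring of this hyperplane, with residue field $\cc(\rho_\Phi)$. Extend $\nu$ to the normal closure of $L$. The resulting residue field contains $L_\Phi$ and is Galois over $\cc(\rho_\Phi)$. Its group is a quotient of the decomposition group of $\nu$, and is therefore solvable if $G$ is.
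\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:algebraic}}\label{app}
In a lattice problem, $p_a/p_b$ is a constant multiple of $x^{a-b}$, and the differences $a-b$ generate $\zz^k$. So the $p_a$ generate $L$. At a positive point, the Jacobian of $\rho$ with respect to $\log x$ is the covariance matrix of the observables, which is positive definite. Hence $\rho_1,\ldots,\rho_k$ are algebraically independent, and $L/\cc(\rho)$ is finite.

In any other problem the differences $r(a)-r(b)$ generate a group of rank $n>k$. Choose $n$ of them that are linearly independent over $\zz$. The corresponding ratios $p_a/p_b$ are constant multiples of $e^{-\langle\lambda,r(a)-r(b)\rangle}$. Distinct exponentials are linearly independent on any open set of $\lambda$, so these $n$ ratios are algebraically independent. They cannot all be algebraic over $\cc(\rho)$, which has transcendence degree $k$.
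\qed

\begin{thebibliography}{99}

\bibitem{ABB} C. Am\'endola, N. Bliss, I. Burke, C. R. Gibbons, M. Helmer, S. Ho\c{s}ten, E. D. Nash, J. I. Rodriguez and D. Smolkin, \emph{The maximum likelihood degree of toric varieties}, J. Symbolic Comput. 92 (2019).

\bibitem{ACGH} E. Arbarello, M. Cornalba, P. A. Griffiths and J. Harris, \emph{Geometry of Algebraic Curves I}, Springer, 1985.

\bibitem{BM} F. Barahona and A. R. Mahjoub, \emph{On the cut polytope}, Math. Programming 36 (1986).

\bibitem{CS} J. I. Coons and S. Sullivant, \emph{Quasi-independence models with rational maximum likelihood estimator}, arXiv:2006.06832.

\bibitem{Esterov} A. Esterov, \emph{Galois theory for general systems of polynomial equations}, Compos. Math. 155 (2019), arXiv:1801.08260.

\bibitem{EG} A. Esterov and G. Gusev, \emph{Multivariate Abel--Ruffini}, Math. Ann. 365 (2016).

\bibitem{GMS} D. Geiger, C. Meek and B. Sturmfels, \emph{On the toric algebra of graphical models}, Ann. Statist. 34 (2006), arXiv:math/0608054.

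\bibitem{BRS} H.-C. Graf von Bothmer, K. Ranestad and F. Sottile, \emph{Linear precision for toric surface patches}, Found. Comput. Math. 10 (2010), arXiv:0806.3230.

\bibitem{EGA} A. Grothendieck, \emph{\'El\'ements de g\'eom\'etrie alg\'ebrique IV, troisi\`eme partie}, Publ. Math. IH\'ES 28 (1966).

\bibitem{GT} R. M. Guralnick and J. G. Thompson, \emph{Finite groups of genus zero}, J. Algebra 131 (1990).

\bibitem{HS} J. Huh and B. Sturmfels, \emph{Likelihood geometry}, in Combinatorial Algebraic Geometry, Lecture Notes in Math. 2108, Springer, 2014.

\bibitem{Huppert} B. Huppert, \emph{Zweifach transitive, aufl\"osbare Permutationsgruppen}, Math. Z. 68 (1957).

\bibitem{Jaynes} E. T. Jaynes, \emph{Information theory and statistical mechanics}, Phys. Rev. 106 (1957).

\bibitem{Khovanskii} A. Khovanskii, \emph{Topological Galois Theory}, Springer, 2014.

\bibitem{NST} A. Netser Zernik, T. M. Schlank and R. J. Tessler, \emph{Exact maximum-entropy estimation with Feynman diagrams}, arXiv:1512.00752.

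\bibitem{PS} G. P. Pirola and E. Schlesinger, \emph{Monodromy of projective curves}, J. Algebraic Geom. 14 (2005).

\end{thebibliography}

\end{document}
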